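\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tV}{\widetilde{V}}

\title{Trading Excess Losses for Variance in Second-order Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction with expert advice has two standard second-order regret bounds. One
depends on the variance of the losses under the learner's weights, the other on
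the squared excess losses of the comparison expert. We ask which bounds in terms
of both quantities can be guaranteed. Giving each expert a bonus proportional to
its squared excess loss yields a family of bounds that interpolates between the
two standard ones. We then show that this family is complete: as the number $K$
of experts grows, every attainable bound is implied by members of the family,
leading constant included. As an application, the smaller of the two standard
bounds cannot be guaranteed. Over $T$ rounds, the factor that must be lost is of
exact order $(T/\ln K)^{1/6}$ if $K \geq 3$, and $\sqrt{\ln T}$ if $K = 2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner has to combine $K \geq 2$ experts during rounds $t = 1,\ldots,T$
\citep{CBL06}. Its strategy maps the past to a probability vector
$\bp_t = (p_{1,t},\ldots,p_{K,t})$. Losses $\ell_{k,t} \in [0,1]$ are then
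revealed, and the learner is charged $\hl_t = \sum_k p_{k,t}\ell_{k,t}$. We write
$r_{k,t} = \hl_t - \ell_{k,t}$, which is the excess loss of expert $k$ up to its
sign. The regret $R_{k,T} = \sum_{t \leq T} r_{k,t}$ is of order $\sqrt{T \ln K}$
in the worst case. Second-order bounds replace $T$ by a sum of squares, such as
\[
V_{k,T} = \sum_{t=1}^T r_{k,t}^2
\qquad \text{or} \qquad
S_T = \sum_{t=1}^T v_t\,, \quad \text{where} \quad
v_t = \sum_{k=1}^K p_{k,t}\, r_{k,t}^2 \leq \frac14\,.
\]

\paragraph{Two second-order bounds}
Exponential weights with a well-chosen learning rate satisfy the
\emph{variance bound}
\begin{equation}
\label{eq:variance}
R_{k,T} = O\Bigl(\sqrt{S_T \ln K} + \ln K\Bigr)
\end{equation}
\citep{CBMS07}. For AdaHedge \citep{RVGK14} the leading term is
$2\sqrt{S_T \ln K}$. \citet{GSE14} pointed out that this bound treats all experts
alike. Their algorithm Adapt-ML-Prod satisfies instead, up to a $\ln\ln T$
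factor, the \emph{excess-loss bound}
\begin{equation}
\label{eq:excess}
R_{k,T} = O\Bigl(\sqrt{V_{k,T} \ln K} + \ln K\Bigr),
\end{equation}
as do the later algorithms of \citet{Win17} and \citet{KE15}.

The two bounds are the two halves of a bias--variance decomposition, since
$\sum_j p_{j,t} (\ell_{j,t} - \ell_{k,t})^2 = r_{k,t}^2 + v_t$. Neither implies
the other. The first is small for all experts when the weights concentrate. The
second is small for an expert whose losses stay close to the learner's, however
much the other experts disagree. As each half suffices by itself, one may hope for
\begin{equation}
\label{eq:both}
R_{k,T} = O\Bigl(\sqrt{\min\{V_{k,T},\,S_T\} \ln K} + \ln K\Bigr),
\end{equation}
perhaps with extra logarithms. More generally, for which functions $F$ can a
strategy guarantee that $R_{k,T} \leq F(V_{k,T},S_T)$?

\paragraph{Tilted losses}
In Section~\ref{sec:family} we run an algorithm with the excess-loss bound on the
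losses $\ell_{k,t} - \theta(S_t)\, r_{k,t}^2$, where $\theta$ is a nonincreasing
function that we call the \emph{tilt}. With a suitable base algorithm, the
leading terms of the resulting regret bound are
\begin{equation}
\label{eq:main}
\sqrt{2\,V_{k,T} \ln K} \;-\; \theta(S_T)\, V_{k,T} \;+\; \int_0^{S_T} \theta(s) \dd s\,.
\end{equation}
The tilt $\theta = 0$ gives~\eqref{eq:excess}. The tilt
$\theta(s) = \frac12 \sqrt{(\ln K)/s}$ gives
\begin{equation}
\label{eq:square}
2\sqrt{S_T \ln K} \;-\; \frac12 \sqrt{\frac{\ln K}{S_T}}\,
\Bigl(\sqrt{2S_T} - \sqrt{V_{k,T}}\Bigr)^2,
\end{equation}
which is the leading term of AdaHedge minus a square that depends on the expert.

Our main result, in Section~\ref{sec:complete}, is the converse. For large $K$, a
continuous function of $V_{k,T}$ and $S_T$ is an attainable bound, to leading
order, if and only if it lies above an expression of the form~\eqref{eq:main}.
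The remaining sections keep $K$ fixed. Section~\ref{sec:tuning} shows that
\eqref{eq:both} fails by a factor of exact order $(T/\ln K)^{1/6}$ as soon as
$K \geq 3$. Section~\ref{sec:other} describes all monotone bounds for each
$K \geq 3$, up to a factor $\ln T$, and shows that two experts are an exception.

\paragraph{Earlier work}
We are not aware of an earlier study of bounds in both $V_{k,T}$ and $S_T$. The
closest impossibility result is due to \citet{MZ21}. Answering \citet{Fre16},
they show that \eqref{eq:variance} has no version in which $\ln K$ adapts to the
quantile of the comparison expert. This obstruction is a lower bound on the
product of two regret budgets \citep[see also][Appendix~K]{FHPQW26}, and our
Proposition~\ref{prop:product} has the same shape. Their result concerns the
factor $\ln K$, however, and gives no separation for bounded $K$.
\citet{FHPQW26} and \citet{Luo26} obtain quantile bounds with a different notion
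of variance. Trade-offs between the regrets against different experts, in terms
of $T$ alone, were studied by \citet{EKMW08}, \citet{Koo13} and, for bandits,
\citet{Lat15}.

Quadratic corrections to the losses are a standard device
\citep{HK10,SL14,Win17,CLW21}. In these works they are penalties, which
corresponds to $\theta < 0$. Bonuses that create a negative term in the regret
are familiar from bandit algorithms \citep{ACFS02,ALNS17}.

\section{A family of regret bounds}
\label{sec:family}

Algorithm~\ref{algo:tilt} is a generic reduction. For a tilt $\theta$ we write
$\Theta(S) = \int_0^S \theta(s) \dd s$.

\begin{algorithm}[ht]
\caption{Aggregation with tilted losses}
\label{algo:tilt}
\smallskip
\emph{Parameters}: a base algorithm for losses in $[0,1]$, a number
$\tau \in [0,1]$, and a nonincreasing function
$\theta : [0,\infty) \to [-\tau,\tau]$

\smallskip
\emph{For} $t = 1,\,2,\,\ldots$ \\
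\hspace*{0.5cm} 1. play the vector $\bp_t$ proposed by the base algorithm \\
\hspace*{0.5cm} 2. receive the losses, update $S_t$, and set $\theta_t = \theta(S_t)$ \\
\hspace*{0.5cm} 3. give the base algorithm the losses
$\bigl(\ell_{k,t} - \theta_t\, r_{k,t}^2 + \max\{\theta_t,0\}\bigr)\big/(1+\tau) \in [0,1]$
\smallskip
\end{algorithm}

\begin{theorem}
\label{th:tilt}
Suppose that the base algorithm guarantees
$R_{k,T} \leq \sqrt{\Gamma\, V_{k,T}} + \Gamma$ for all $k$ and all loss
sequences, where $\Gamma \geq 1$. Then Algorithm~\ref{algo:tilt} with $\tau = 1$
and a nonnegative tilt guarantees, for all $k$,
\begin{align*}
R_{k,T} &\leq 2\sqrt{\Gamma\, V_{k,T}} - \theta(S_T)\,V_{k,T} + 2\,\Theta(S_T) + 3\Gamma \\
&\leq \min\biggl\{ 2\sqrt{\Gamma\, V_{k,T}}\,,\ \frac{\Gamma}{\theta(S_T)} \biggr\}
+ 2\,\Theta(S_T) + 3\Gamma\,.
\end{align*}
\end{theorem}

We recall at the end of this section why one may take
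$\Gamma = O(\ln K + \ln\ln T)$. The tilt thus caps the excess-loss bound at
$\Gamma/\theta(S_T)$, in exchange for a charge of order $\Theta(S_T)$ that is the
same for all experts.

\begin{corollary}
\label{cor:examples}
Let $\beta \in [1/2,1)$ and $\eta \in (0,1]$. Under the assumption of
Theorem~\ref{th:tilt}, each of the following bounds is guaranteed by some tilt:
\begin{align}
R_{k,T} &\leq \min\Bigl\{ 2\sqrt{\Gamma\, V_{k,T}}\,,\ \Gamma^{1-\beta}(\Gamma+S_T)^{\beta} \Bigr\}
+ \frac{2}{1-\beta}\,\Gamma^{\beta}(\Gamma+S_T)^{1-\beta} + 3\Gamma\,,
\label{eq:power} \\
R_{k,T} &\leq \min\Bigl\{ 2\sqrt{\Gamma\, V_{k,T}}\,,\ (\e\Gamma + S_T)\ln^2(\e + S_T/\Gamma) \Bigr\}
+ 5\Gamma\,,
\label{eq:free} \\
R_{k,T} &\leq \frac{\Gamma\,\bigl(4 + 2\ln(1+T)\bigr)}{\eta} + \eta \min\{V_{k,T},\,S_T\}\,.
\label{eq:eta}
\end{align}
\end{corollary}

\begin{proof}
Take for $1/\theta(s)$, respectively, $(1+s/\Gamma)^{\beta}$, then
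$(\e+s/\Gamma)\ln^2(\e+s/\Gamma)$, then $1/\eta + \eta s/\Gamma$. The integral
$\Theta(S_T)$ is at most $\Gamma(1+S_T/\Gamma)^{1-\beta}/(1-\beta)$, then
$\Gamma$, then $(\Gamma/\eta)\ln(1+T)$. For~\eqref{eq:eta}, use also
$2\sqrt{\Gamma V} \leq \Gamma/\eta + \eta V$.
\end{proof}

For $\beta = 1/2$, the bound~\eqref{eq:power} is of order
$\sqrt{\Gamma S_T} + \Gamma$. So any algorithm with the excess-loss bound can be
converted into one with the variance bound. The bound~\eqref{eq:free}
strengthens the excess-loss bound at the cost of a constant factor: if the
weights concentrate fast enough for $S_T$ to stay bounded, the regret against
\emph{every} expert is $O(\Gamma)$. We return to~\eqref{eq:eta} in
Section~\ref{sec:tuning}.

Let $\tR_{k,T}$ and $\tV_{k,T}$ be the regret and the sum of squared excess losses
of the base algorithm, on the losses that it receives.

\begin{proposition}
\label{prop:tilt}
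For any tilt, Algorithm~\ref{algo:tilt} satisfies
\[
R_{k,T} \leq (1+\tau)\,\tR_{k,T} - \theta(S_T)\,V_{k,T} + \Theta(S_T)
\qquad \text{and} \qquad
\sqrt{\tV_{k,T}} \leq \sqrt{V_{k,T}} + \sqrt{E_T}\,,
\]
where $E_T = \sum_{t \leq T} \theta_t^2 v_t^2 \leq \tau^2 S_T/4$. If
$\theta \geq 0$, then also $E_T \leq \Theta(S_T)/4$.
\end{proposition}

\begin{proof}
The instantaneous regret of the base algorithm against expert $k$ is
\[
\frac{r_{k,t} + \theta_t\, r_{k,t}^2}{1+\tau} - \frac{\theta_t\, v_t}{1+\tau}\,.
\]
Since $\theta$ is nonincreasing, $\theta_t \geq \theta(S_T)$ and
$\theta_t v_t \leq \Theta(S_t) - \Theta(S_{t-1})$. Summing over $t$ gives the
first inequality. The first fraction is at most $|r_{k,t}|$ in absolute value, so
the second inequality follows from the triangle inequality in $\R^T$. The bounds
on $E_T$ follow from $v_t \leq 1/4$ and $|\theta_t| \leq \tau \leq 1$.
\end{proof}

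\begin{proof}[Proof of Theorem~\ref{th:tilt}]
By Proposition~\ref{prop:tilt},
$2\tR_{k,T} \leq 2\sqrt{\Gamma V_{k,T}} + \sqrt{\Gamma\,\Theta(S_T)} + 2\Gamma$.
Bounding the middle term by $\Gamma + \Theta(S_T)$ gives the first claim. The
second follows from $2\sqrt{\Gamma V} - \theta V \leq \Gamma/\theta$.
\end{proof}

\paragraph{The base algorithm}
We use ML-Prod \citep{GSE14} on $J$ copies of each expert. This is also iProd
\citep{KE15} with a discrete prior. Given rates
$\eta_1,\ldots,\eta_J \in (0,1/2]$ and positive numbers $\pi_j$ with
$\sum_j \pi_j \leq 1$, it plays
\[
p_{k,t} \propto \sum_{j=1}^J \eta_j\, w_{k,j,t-1}\,,
\qquad \text{where} \qquad
w_{k,j,t} = \frac{\pi_j}{K} \prod_{t' \leq t} \bigl(1 + \eta_j\, r_{k,t'}\bigr).
\]
We call it Grid-Prod. The next lemma is Theorem~1 of \citet{GSE14}, with a
constant that is sharper for small rates.

\begin{lemma}
\label{lm:prod}
For all $k$, $j$ and $T$, Grid-Prod guarantees
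$\displaystyle R_{k,T} \leq \frac{\ln(K/\pi_j)}{\eta_j} + \frac{\eta_j}{2(1-\eta_j)}\, V_{k,T}$.
\end{lemma}

\begin{proof}
Because $\sum_k p_{k,t} r_{k,t} = 0$, the sum of all the weights never changes.
Hence $w_{k,j,T} \leq 1$. Take logarithms and use
$\ln(1+z) \geq z - z^2/\bigl(2(1-|z|)\bigr)$ for $|z| < 1$.
\end{proof}

Take $J = 1 + \lceil \log_2 \sqrt{T} \rceil$, $\eta_j = 2^{-j}$ and
$\pi_j = 1/J$, and put $\Lambda = \ln(KJ)$. The largest rate not exceeding
$\sqrt{\Lambda/V_{k,T}}$ gives $R_{k,T} \leq 3\sqrt{\Lambda V_{k,T}} + 2\Lambda$.
Theorem~\ref{th:tilt} therefore applies with $\Gamma = 9\ln(KJ)$.

\section{Description of all attainable bounds}
\label{sec:complete}

We measure $V_{k,T}$ and $S_T$ in units of a large number $n$, and the regret in
units of $\sqrt{2n\ln K}$. Fix $M \geq 2$ and let $D = [0,M] \times [0,1]$. A
candidate bound is a continuous function $f : D \to \R$. It need not be monotone
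or positive. The amount by which it must be exceeded is
\[
\Delta_{K,n}(f) = \inf_{\text{strategies}}\ \sup\,
\left\{ \frac{R_{k,T}}{\sqrt{2n\ln K}} - f\Bigl(\frac{V_{k,T}}{n},\,\frac{S_T}{n}\Bigr) \right\},
\]
where the supremum is over all loss sequences, times $T \geq 0$ and experts $k$
such that $(V_{k,T}/n,\,S_T/n) \in D$. In these units, \eqref{eq:main} becomes
\[
f_\theta(x,s) = \sqrt{x} - \theta(s)\,x + \int_0^s \theta(u) \dd u\,.
\]

\begin{theorem}
\label{th:complete}
For every continuous $f : D \to \R$, as $K \to \infty$ and $n/\ln K \to \infty$,
\[
\Delta_{K,n}(f) \longrightarrow \Delta(f) := \inf_{\theta}\ \sup_{(x,s) \in D}
\bigl( f_\theta(x,s) - f(x,s) \bigr),
\]
where the infimum is over all nonincreasing functions $\theta : [0,1] \to \R$.
\end{theorem}

The limit is finite, because $f_\theta(0,0) = 0$ for all $\theta$. We say that
$f$ is \emph{attainable} if $\Delta(f) \leq 0$. Here are two consequences.

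\paragraph{The variance bound can be improved}
Let $f$ be the positive part of $\sqrt{2s} - (\sqrt{2s} - \sqrt{x})^2/\sqrt{8s}$,
with $f(x,0) = 0$. This is the positive part of~\eqref{eq:square} in the present
units. For $\theta(s) = \min\{B,\,1/\sqrt{8s}\}$ we have $f_\theta \leq f$ where
$s \geq 1/(8B^2)$, and $f_\theta \leq 3/(8B)$ elsewhere. Letting $B \to \infty$
shows that $f$ is attainable.

\paragraph{The rate of exchange}
Since $\int_0^s \theta \geq s\,\theta(s)$, every $f_\theta$ satisfies
\begin{equation}
\label{eq:exchange}
f(x,s) + \Bigl(\frac{x}{s} - 1\Bigr) f(0,s) \geq \sqrt{x}
\qquad \text{for } 0 < s \leq x,
\end{equation}
with equality when $\theta$ is constant. By Theorem~\ref{th:complete}, so does
every attainable $f$. Now $s \leq x$ is the region in which the variance bound is
the better one. Any gain there over $\sqrt{x}$ must therefore be paid for by
regret against experts with negligible excess losses.

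\medskip
In the proof we write $\kappa = \sqrt{(2\ln K)/n}$, which tends to $0$, and
$\rho = \kappa n = \sqrt{2n\ln K}$. The terms $o(1)$ refer to the limit in the
theorem. They are uniform over strategies, loss sequences, times and experts.

\subsection{Upper bound}

Fix a nonincreasing $\theta : [0,1] \to \R$ and $\delta > 0$. Run
Algorithm~\ref{algo:tilt} with the tilt $S \mapsto \kappa\,\theta(\min\{S/n,1\})$
and $\tau = \kappa \sup|\theta|$. The base algorithm is Grid-Prod with
$J = \lceil (\sqrt{M}+1)/\delta \rceil$, $\eta_j = \kappa/(j\delta)$ and
$\pi_j = 1/J$. These parameters are admissible once $\kappa$ is small.

Suppose that $(x,s) = (V_{k,T}/n,\,S_T/n)$ lies in $D$. By
Proposition~\ref{prop:tilt}, $(\tV_{k,T}/n)^{1/2} \leq \sqrt{x} + \tau/2$. Choose
$j \leq J$ with $\sqrt{x} + \tau/2 \leq j\delta \leq \sqrt{x} + \tau/2 + \delta$.
Lemma~\ref{lm:prod} gives
\[
\frac{\tR_{k,T}}{\rho} \leq \frac{j\delta}{2}
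\left( \frac{\ln(KJ)}{\ln K} + \frac{1}{1 - \kappa/\delta} \right)
\leq \sqrt{x} + \delta + o(1)\,.
\]
By Proposition~\ref{prop:tilt} again,
$R_{k,T}/\rho \leq f_\theta(x,s) + \delta + o(1)$. As $\theta$ and $\delta$ are
arbitrary, $\limsup \Delta_{K,n}(f) \leq \Delta(f)$.

\subsection{The moves of the adversary}
\label{sec:moves}

The lower bounds use one type of move, which undoes a tilt. The strategy of the
learner is fixed, so the adversary knows $\bp_t$. It picks a set of \emph{active}
experts and a vector $\bxi_t \in [-1/4,\,1/4]^K$ that vanishes outside this set,
such that
\begin{equation}
\label{eq:noise}
\sum_k p_{k,t}\,\xi_{k,t} = 0
\qquad \text{and} \qquad
|\xi_{k,t}| = \frac14 \ \text{ for all active $k$ except at most one.}
\end{equation}
Such a vector exists: the first condition cuts out a nonempty polytope in the
cube of the active coordinates, and any vertex of it satisfies the second. The
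vector $-\bxi_t$ is equally valid, so a sign remains to be chosen. The adversary
also picks a number $\alpha_t \in [-1,1]$ and sets
\[
\ell_{k,t} = \frac12 - \xi_{k,t} + \alpha_t\, \xi_{k,t}^2 \in [0,1]\,.
\]
With $u_t = \sum_k p_{k,t}\,\xi_{k,t}^2 \leq 1/16$, this gives
\begin{equation}
\label{eq:move}
r_{k,t} = \xi_{k,t} - \alpha_t\,\xi_{k,t}^2 + \alpha_t\, u_t\,.
\end{equation}
We keep track of the following sums over the rounds played so far:
\[
X_k = \sum_t \xi_{k,t}\,, \qquad Q_k = \sum_t \xi_{k,t}^2\,, \qquad
U = \sum_t u_t\,, \qquad G = \sum_t \alpha_t\, u_t\,.
\]
Suppose that $|\alpha_t| \leq \bar\alpha$ for all $t$. Applying the triangle
inequality to~\eqref{eq:move}, first in $L^2(\bp_t)$ and then over time, gives
\begin{equation}
\label{eq:compare}
\bigl|\sqrt{v_t} - \sqrt{u_t}\bigr| \leq \frac{\bar\alpha}{4}\sqrt{u_t}
\qquad \text{and} \qquad
\bigl|\sqrt{V_k} - \sqrt{Q_k}\bigr| \leq \frac{\bar\alpha}{4}\bigl(\sqrt{Q_k} + \sqrt{U}\bigr).
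\end{equation}

The signs are chosen with the help of the products
$W_k(\lambda) = \prod_t (1 + \lambda\,\xi_{k,t})$. The increment in round $t$ of
any linear combination of such products is linear in $\bxi_t$, so one of the two
signs makes it nonnegative. This leads to the next lemma, which is proved in
Section~\ref{app:pool}.

\begin{lemma}
\label{lm:pool}
Let $\delta \in (0,1)$, and let $N$ and $q/\ln N$ exceed a constant that depends
only on $\delta$. Consider a pool of $N$ experts that have never been active.
Whatever the $\bp_t$ and the $\alpha_t$, the adversary can make finitely many
moves, activating only experts of the pool, so that $Q_k \leq q+1$ throughout for
all of them, and in the end one of them has
\[
Q_k \geq q \qquad \text{and} \qquad X_k \geq (1-\delta)\sqrt{2q\ln N}\,.
\]
\end{lemma}

\subsection{Lower bound}

We must extract a tilt from an arbitrary strategy. To do so, the adversary runs
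Lemma~\ref{lm:pool} on fresh pools, with decreasing values of $\alpha_t$. If the
learner gives little weight to a pool, one of its experts ends up with a large
regret. If it gives much weight, then $U$ grows, and the term $\alpha_t u_t$
in~\eqref{eq:move} is added to the regret against all experts. The tilt is read
off from the values at which the learner takes the second course.

\paragraph{Construction}
Fix an integer $C \geq \max\{1,\ \Delta(f) + \max_D f\}$. Let $m \geq 2$ be an
integer, and put $\delta = 1/m$ and $n' = (1 - \sqrt{\kappa})\,n$. The play has $m$
\emph{stages}. Stage $i$ ends with the first round after which
$U \geq i\delta n'$.

A stage consists of \emph{trials}, indexed by pairs $(a,x)$. The number $a$ runs
through the list
\[
mC, \quad mC - \delta, \quad mC - 2\delta, \quad \ldots, \quad -C
\]
in this order. For each $a$, the number $x$ runs through
$M\delta, 2M\delta, \ldots, M$. In trial $(a,x)$ the adversary takes a new pool of
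$N$ experts, sets $\alpha_t = \kappa a$, and follows Lemma~\ref{lm:pool} with
$q = xn'$. When a stage ends, the current trial is abandoned, and the next stage
starts again from the top of the list. If all trials of a stage are completed
before the stage ends, the play stops.

The number of trials is bounded in terms of $m$ and $C$. We may therefore take
$\ln N = (1-o(1))\ln K$ and keep one expert in reserve, who is never active. The
regret against this expert is $G$.

At all times $U \leq n'+1$ and $Q_k \leq Mn'+1$, while
$\bar\alpha = \kappa mC = O(\kappa)$ and $1/n = O(\kappa^2)$.
By~\eqref{eq:compare}, the pair $(V_k/n,\,S/n)$ equals $(Q_k/n,\,U/n) + o(1)$. It
also lies in $D$ for small $\kappa$, thanks to the factor $1-\sqrt{\kappa}$ in $n'$.

A completed trial $(a,x)$ produces an expert $k$ that is never active again.
By~\eqref{eq:move}, from then on it satisfies $V_k/n = x + o(1)$ and
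\begin{equation}
\label{eq:witness}
\frac{R_k}{\rho} = \frac{X_k - \kappa a\, Q_k + G}{\rho}
\geq (1-\delta)\sqrt{x} - ax + \frac{G}{\rho} - o(1)\,.
\end{equation}

\paragraph{Two extreme cases}
Suppose that the play stops because all trials of a stage are completed. Since
$G \geq -\kappa C U \geq -C\rho$, the inequality~\eqref{eq:witness} for
$(a,x) = (-C,M)$ gives $R_k/\rho \geq C(M-1) - o(1) \geq C - o(1)$.

Suppose next that the first stage ends while $a = mC$. At that time the regret
against the reserve expert is $G = \kappa mC\,U = (C + o(1))\,\rho$.

In both cases the choice of $C$ shows that $f$ is exceeded by at least
$\Delta(f) - o(1)$.

\paragraph{The main case}
Otherwise all $m$ stages end. Let $a_i$ be the value of $a$ in the last round of
stage $i$, and let $b_i = \min\{a_1,\ldots,a_i\}$, so that $-C \leq b_i < mC$.
Define the nonincreasing function $\theta$ by $\theta = b_i$ on
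$((i-1)\delta,\,i\delta]$ and $\theta(0) = b_1$.

During stage $j$ we have $\alpha_t \geq \kappa a_j \geq \kappa b_j$, and $U$
increases by $(\delta + o(1))\,n$. Hence, at the end of stage $i$,
\[
\frac{G}{\rho} \geq \delta \sum_{j \leq i} b_j - o(1)
= \int_0^{i\delta} \theta(u) \dd u - o(1)\,.
\]
Moreover, $b_i = a_j$ for some $j \leq i$, and all the trials $(b_i + \delta,\,x)$
were completed in that stage $j$. We apply~\eqref{eq:witness} to these trials,
and use the reserve expert for $x = 0$. For each point $(x,s)$ of the grid
$\{0, M\delta, \ldots, M\} \times \{\delta, 2\delta, \ldots, 1\}$ we obtain a time
and an expert with
\begin{equation}
\label{eq:grid}
\Bigl(\frac{V_k}{n},\,\frac{S}{n}\Bigr) = (x,s) + o(1)
\qquad \text{and} \qquad
\frac{R_k}{\rho} \geq f_\theta(x,s) - 2M\delta - o(1)\,.
\end{equation}

It remains to pass from the grid to $D$. Given $(x,s) \in D$, let $s'$ be the
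smallest positive multiple of $\delta$ with $s' \geq s$. Then $\theta$ is constant
on $[s,s']$, with a value at least $-C$. Let $x'$ be a grid neighbor of $x$ with
$-\theta(s)\,x' \geq -\theta(s)\,x$. Then
\[
f_\theta(x,s) \leq f_\theta(x',s') + \sqrt{M\delta} + C\delta\,.
\]
We have $\sup_D (f_\theta - f) \geq \Delta(f)$, and $f$ is uniformly continuous.
So at some grid point $f_\theta - f \geq \Delta(f) - \varepsilon_m$, where
$\varepsilon_m \to 0$ as $m \to \infty$ and $\varepsilon_m$ does not depend on
$\theta$. Together with~\eqref{eq:grid} and the two extreme cases, this gives
\[
\liminf \Delta_{K,n}(f) \geq \Delta(f) - \varepsilon_m - 2M/m\,.
\]
Letting $m \to \infty$ completes the proof of Theorem~\ref{th:complete}. \qed

\section{First application: an impossible tuning}
\label{sec:tuning}

From now on $K$ is fixed and $L = \ln K$. If $\eta$ in~\eqref{eq:eta} could be
chosen in hindsight, we would obtain~\eqref{eq:both} up to logarithmic factors.
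\citet{GSE14} discuss difficulties of this kind under the name of impossible
tunings. They overcame the one behind~\eqref{eq:excess}, and \citet{CLW21} later
overcame the one for $\sum_t \ell_{k,t}^2$. For~\eqref{eq:eta} the tuning really
is impossible.

Let $P(K,T)$ be the infimum of the numbers $a \geq 1$ for which some strategy
guarantees
\begin{equation}
\label{eq:price}
R_{k,t} \leq a \sqrt{L\,\bigl(L + \min\{V_{k,t},\,S_t\}\bigr)}
\qquad \text{for all $k$ and all $t \leq T$.}
\end{equation}

\begin{theorem}
\label{th:price}
For all $K \geq 3$ and $T \geq 64 \ln K$,
\[
\frac{1}{50} \left(\frac{T}{\ln K}\right)^{1/6} \leq P(K,T)
\leq 50 \left(\frac{T}{\ln K}\right)^{1/6}.
\]
\end{theorem}

The lower bound rests on a counterpart of~\eqref{eq:exchange} for finite $K$,
which uses a single pool.

\begin{proposition}
\label{prop:product}
Let $K \geq 3$ and $T \geq 64L$. For every strategy there is a loss sequence on
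which $\max_k R_{k,T} \geq \sqrt{TL}/96$ and, for all $t \leq T$,
\[
V_{1,t} \leq L \qquad \text{and} \qquad R_{1,t} \geq \frac{S_t}{7}\sqrt{\frac{L}{T}}\,.
\]
\end{proposition}

\begin{proof}
We use the moves of Section~\ref{sec:moves} with
$\alpha_t = \alpha = \frac16\sqrt{L/T} \leq 1/48$. The $N = K-1$ experts
$k \geq 2$ are always active, and expert $1$ never is. Then
$r_{1,t} = \alpha u_t$, so $V_{1,t} \leq \alpha^2 T \leq L$.
By~\eqref{eq:compare}, $v_t \leq \frac76 u_t$, which gives the bound on $R_{1,t}$.

Let $\lambda = 16\sqrt{L/T} \leq 2$, and choose the signs so that
$\sum_{k \geq 2} W_k(\lambda)$ never decreases. At time $T$ this sum is at least
$N$. The inequality $\ln(1+z) \leq z - z^2/3$ for $|z| \leq 1/2$ gives
\[
\lambda X_k \geq \ln W_k(\lambda) + \lambda^2 Q_k/3\,.
\]
If $W_k(\lambda) \geq 3N/4$ for some $k \geq 2$, then $\lambda X_k \geq L/3$,
because $3N/4 \geq K/2 \geq K^{1/3}$. Otherwise, note that by~\eqref{eq:noise} at
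most one active expert has $|\xi_{k,t}| < 1/4$ in more than $T/2$ rounds. All the
others have $Q_k \geq T/32$, and their products sum to at least $N/4$. One of
them has $W_k(\lambda) \geq 1/4$, and hence
$\lambda X_k \geq 8L/3 - \ln 4 \geq L/3$.

In both cases $X_k \geq \sqrt{TL}/48$ for some $k$. By~\eqref{eq:move},
$R_{k,T} \geq X_k - \alpha T/16 \geq \sqrt{TL}/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
For the lower bound, assume~\eqref{eq:price} and take the losses of
Proposition~\ref{prop:product}. The guarantee for expert $1$ gives
$R_{1,T} \leq \sqrt{2}\,aL$, so that $S_T \leq 10\,a\sqrt{TL}$. The guarantee for
the best expert then gives
\[
\frac{TL}{96^2} \leq a^2 L\,\bigl(L + 10\,a\sqrt{TL}\bigr) \leq 11\,a^3 L\sqrt{TL}\,.
\]
The claim follows because $11 \cdot 96^2 < 50^3$.

For the upper bound, let $A = (T/L)^{1/6}$. Run Algorithm~\ref{algo:tilt} with
$\tau = 1$ and
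\[
\theta(s) = (1+s/L)^{-3/4} \ \text{ if } 1 + s/L \leq A^4,
\qquad \theta(s) = 0 \ \text{ otherwise,}
\]
so that $\Theta \leq 4LA$ everywhere. The base algorithm is Grid-Prod with
$\eta_j = 2^{-j}$ and $\pi_j = 2^{j-J-1}$, where $J$ is the smallest integer with
$2^J \geq 4A^3$. Then $1/\pi_j \leq 16A^3\eta_j$. Since $L \geq 1$ and
$1 + \ln y \leq 2y^{1/3}$ for all $y > 0$,
\[
\ln(K/\pi_j) \leq 2L\,\bigl(16A^3\eta_j\bigr)^{1/3}.
\]
For any $z \in [A^{-3},1]$ there is a rate $\eta_j \in (z/8,\,z/4]$, and
Lemma~\ref{lm:prod} gives $\tR_{k,t} \leq 21\,LA\,z^{-2/3} + z\,\tV_{k,t}/4$.
Proposition~\ref{prop:tilt} shows that
$\tV_{k,t} \leq 2V_{k,t} + \Theta(S_t)/2$, and then that
\[
R_{k,t} \leq 47\,LA\,z^{-2/3} + \bigl(z - \theta(S_t)\bigr)\,V_{k,t}\,.
\]
Put $y = 1 + \min\{V_{k,t},S_t\}/L$. If $y > A^4$, take $z = A^{-3}$. As
$V_{k,t} \leq T = LA^6$, we get $R_{k,t} \leq 48\,LA^3 \leq 48\,LA\sqrt{y}$. If
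$y \leq A^4$, take $z = y^{-3/4}$. The last term then vanishes when
$S_t \leq V_{k,t}$, and is at most $Ly^{1/4} \leq LA$ otherwise. Again
$R_{k,t} \leq 48\,LA\sqrt{y}$, which is~\eqref{eq:price} with $a = 48A$.
\end{proof}

\section{Other applications: bounds for a fixed number of experts}
\label{sec:other}

Theorem~\ref{th:complete} is exact, but asymptotic in $K$.
Section~\ref{sec:three} gives a coarser description that holds for each
$K \geq 3$. Section~\ref{sec:two} shows that the third expert is needed.

\subsection{Three or more experts}
\label{sec:three}

\begin{theorem}
\label{th:fixed}
Let $K \geq 3$, and let $F : [0,\infty)^2 \to [L,\infty)$ be nondecreasing in each
argument. If some strategy guarantees $R_{k,T} \leq F(V_{k,T},S_T)$ for all $k$
and $T$, then
\begin{equation}
\label{eq:criterion}
F(V,S) \geq \frac{1}{2000}\,\min\left\{ \sqrt{VL}\,,\ \frac{SL}{F(L,S)} \right\}
\qquad \text{for all } V, S \geq 0.
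\end{equation}
Conversely, if \eqref{eq:criterion} holds, then for each $T \geq 2$ some strategy
guarantees $R_{k,T} \leq c\,(\ln T)\,F(L + V_{k,T},\,S_T)$ for all $k$, where $c$
is an absolute constant.
\end{theorem}

In particular, the exponents $\beta$ and $1-\beta$ in~\eqref{eq:power} are optimal
in the sense that neither can be lowered without raising the other. Also, no
geometric mean of the two standard bounds can be guaranteed: for $0 < \beta < 1$,
any multiple of $(L+V)^{\beta/2}(L+S)^{(1-\beta)/2}$ violates~\eqref{eq:criterion}
at $V = S^{1+\beta}$ when $S$ is large.

\begin{proof}
Write $\varphi(s) = F(L,s)$. For the first claim, let
$y = \min\{\sqrt{VL},\ SL/(14\,\varphi(S))\}$. It is enough to show that
$F(V,S) \geq y/136$. This is clear if $y \leq 9L$, because $F \geq L$. Otherwise
$S \geq 1$, and $T = \lfloor y^2/L \rfloor$ satisfies $64L \leq T \leq V$ and
$T \geq y^2/(2L)$. Take the losses of Proposition~\ref{prop:product}. If we had
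$S_T > S$, the last time $t$ with $S_t \leq S$ would satisfy
$S_t > S - 1/4 > S/2$, and we would reach the contradiction
\[
\varphi(S) \geq R_{1,t} > \frac{S}{14}\sqrt{\frac{L}{T}} \geq \frac{SL}{14\,y} \geq \varphi(S)\,.
\]
So $S_T \leq S$. Since $V_{k,T} \leq T \leq V$ for all $k$, we conclude that
$F(V,S) \geq \sqrt{TL}/96 \geq y/136$.

For the converse, apply Theorem~\ref{th:tilt} with Grid-Prod, for which
$L \leq \Gamma = O(L\ln T)$, and with
\[
\theta(0) = 1, \qquad \theta(s) = \inf_{0 < u \leq s} \min\{1,\ \varphi(u)/u\}\,.
\]
For $s \leq S \leq T$ we have $\theta(s) \leq \min\{1,\ \varphi(S)/s\}$, so
$\Theta(S) \leq \varphi(S)\,(1 + \ln T)$. Furthermore, $L/\theta(S)$ is the
supremum of $\max\{L,\ uL/\varphi(u)\}$ over $u \leq S$.
By~\eqref{eq:criterion} and the monotonicity of $F$,
\[
\min\left\{2\sqrt{\Gamma V},\ \frac{\Gamma}{\theta(S)}\right\}
\leq \frac{2\Gamma}{L}\,\min\left\{\sqrt{VL},\ \frac{L}{\theta(S)}\right\}
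\leq \frac{4000\,\Gamma}{L}\,F(V,S)\,.
\]
Each of the three terms in the bound of Theorem~\ref{th:tilt} is therefore
$O\bigl((\ln T)\,F(L+V,S)\bigr)$.
\end{proof}

\subsection{Two experts}
\label{sec:two}

In Proposition~\ref{prop:product} the noise of the active experts cancels in the
learner's loss, so it does not enter the excess losses of expert $1$. This takes
at least two active experts. With two experts in total it cannot be done, and the
polynomial price disappears.

\begin{theorem}
\label{th:two}
There are absolute constants $c_1, c_2 > 0$ such that
$c_1\sqrt{\ln T} \leq P(2,T) \leq c_2\sqrt{\ln T}$ for all $T \geq 2$. More
precisely, some strategy guarantees, for $k = 1,2$ and all $t \leq T$,
\[
R_{k,t} \leq 2 + 31\sqrt{(\ln T)\,\Bigl(1 + \sum_{t' \leq t}
\min\bigl\{r_{1,t'}^2,\ r_{2,t'}^2,\ v_{t'}\bigr\}\Bigr)}\,.
\]
\end{theorem}

Here the minimum is even taken round by round. The proof is in
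Section~\ref{app:two}.

\newpage
\appendix
\begin{center}
{\Large Additional Material}
\end{center}

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lm:pool}}
\label{app:pool}

The argument is a deterministic version of the change of measure in Cram\'er's
lower bound for large deviations. Here $o(\cdot)$ refers to
$\min\{N,\,q/\ln N\} \to \infty$ with $\delta$ fixed. Let $\gamma = \delta/2$ and
$\lambda = (1-\gamma)\sqrt{(2\ln N)/q}$, so that $\lambda = o(1)$. For $k$ in the
pool, put
\[
\Phi_k = 4\,W_k(\lambda) - W_k\bigl((1-\gamma)\lambda\bigr) - W_k\bigl((1+\gamma)\lambda\bigr).
\]
In each round, the active experts are those of the pool with $Q_k < q$, and the
sign is chosen so that $\sum_k \Phi_k$ does not decrease. Clearly $Q_k \leq q+1$
throughout. As long as two experts are active, one of the $Q_k$ increases by
$1/16$, by~\eqref{eq:noise}. After finitely many rounds at most one expert is
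still active, and we stop. At that time $\sum_k \Phi_k \geq 2N$.

We have $|\ln(1+z) - z + z^2/2| \leq |z|^3$ for $|z| \leq 1/2$, and
$\lambda^3(q+1) = o(\ln N)$. Hence, uniformly over $k$ and $0 \leq \mu \leq 2\lambda$,
\[
\ln W_k(\mu) = \mu X_k - \mu^2 Q_k/2 + o(\ln N)\,.
\]
Suppose that $\Phi_k > 0$. Then $W_k\bigl((1\pm\gamma)\lambda\bigr) < 4\,W_k(\lambda)$.
Taking logarithms in these two inequalities and dividing by $\gamma$ gives
\begin{equation}
\label{eq:window}
\Bigl(1-\frac{\gamma}{2}\Bigr)\lambda^2 Q_k - o(\ln N) \leq \lambda X_k
\leq \Bigl(1+\frac{\gamma}{2}\Bigr)\lambda^2 Q_k + o(\ln N)\,.
\end{equation}
The right inequality implies that
\[
\ln W_k(\lambda) \leq (1+\gamma)\,\lambda^2 Q_k/2 + o(\ln N)
\leq (1+\gamma)(1-\gamma)^2 \ln N + o(\ln N)\,.
\]
As $(1+\gamma)(1-\gamma)^2 < 1$, we get $\Phi_k \leq 4\,W_k(\lambda) < 2N$ once
$N$ and $q/\ln N$ are large enough.

Consequently at least two experts have $\Phi_k > 0$. One of them is no longer
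active, which means that $Q_k \geq q$. For this expert the left inequality
in~\eqref{eq:window} gives
\[
X_k \geq \Bigl( \bigl(1-\tfrac{\gamma}{2}\bigr)(1-\gamma) - o(1) \Bigr)\sqrt{2q\ln N}\,.
\]
The lemma follows because $(1-\gamma/2)(1-\gamma) \geq 1 - 3\delta/4$. \qed

\subsection{Proof of Theorem~\ref{th:two}}
\label{app:two}

Write $p_t = p_{1,t}$ and $d_t = \ell_{1,t} - \ell_{2,t}$. Then
$r_{1,t} = -(1-p_t)\,d_t$, $r_{2,t} = p_t\,d_t$ and $v_t = |r_{1,t}\,r_{2,t}|$.

\paragraph{Upper bound}
Let $z_t = \bigl(p_t(1-p_t)\,d_t\bigr)^2$, which is at most
$\min\{r_{1,t}^2,\,r_{2,t}^2,\,v_t\}$, and let $Z_t = z_1 + \cdots + z_t$. We
follow the regularized leader with the sum of an entropy and a logarithmic
barrier, a combination used for bandits by \citet{BCL18}. On $(0,1)$, define the
nonnegative convex functions
\[
H(p) = \ln 2 + p\ln p + (1-p)\ln(1-p)
\qquad \text{and} \qquad
B(p) = -\ln\bigl(4p(1-p)\bigr).
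\]
Let $\psi_t = H + \sigma_t B$ with $\sigma_t = \sqrt{(1+Z_{t-1})/\ln T}$. The
learner plays the minimizer $p_t$ of $\psi_t(p) + p\sum_{t' < t} d_{t'}$.

Let $p_t^+$ minimize $\psi_t(p) + p\sum_{t' \leq t} d_{t'}$, and call the minimum
$m_t$, with $m_0 = 0$. Since $\psi_t$ is nonnegative and nondecreasing in $t$, we
have $m_t \geq m_{t-1} + p_t^+ d_t$. Therefore, for all $u \in (0,1)$,
\begin{equation}
\label{eq:ftrl}
\sum_{t' \leq t} (p_{t'} - u)\,d_{t'} \leq \psi_t(u) + \sum_{t' \leq t} (p_{t'} - p_{t'}^+)\,d_{t'}\,.
\end{equation}
By optimality, $\psi_t'(p_t) - \psi_t'(p_t^+) = d_t$. Both $H'$ and $B'$ are
increasing, so
\[
\bigl|H'(p_t) - H'(p_t^+)\bigr| \leq 1
\qquad \text{and} \qquad
\sigma_t\,\bigl|B'(p_t) - B'(p_t^+)\bigr| \leq |d_t|\,.
\]
Since $H'(p) = \ln\bigl(p/(1-p)\bigr)$, the first inequality shows that
$p(1-p) \leq \e\,p_t(1-p_t)$ for all $p$ between $p_t$ and $p_t^+$. Since
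$B''(p) \geq 1/\bigl(2p^2(1-p)^2\bigr)$, the second then gives
\[
(p_t - p_t^+)\,d_t \leq 2\e^2 z_t/\sigma_t \leq 15\,z_t/\sigma_t\,.
\]
Take $u = 1/T$ or $u = 1 - 1/T$ in~\eqref{eq:ftrl}. Then $B(u) \leq \ln T$, and
replacing an expert by $u$ changes the regret by at most $1$. Using
$\sum_{t' \leq t} z_{t'}/\sqrt{1+Z_{t'-1}} \leq 2\sqrt{Z_t}$, we obtain
\[
R_{k,t} \leq 1 + \ln 2 + \sigma_t \ln T + 30\sqrt{Z_t \ln T}
\leq 2 + 31\sqrt{(1+Z_t)\ln T}\,.
\]
As $Z_t \leq \min\{V_{k,t},S_t\}$, this also proves the upper bound on $P(2,T)$.

\paragraph{Lower bound}
Assume~\eqref{eq:price}. Since $L \leq 1$, it implies
$R_{k,t} \leq a\sqrt{1 + \min\{V_{k,t},S_t\}}$. Put
\[
\varepsilon = \e^{-2a^2}, \qquad h = \sqrt{10\,a^3\sqrt{T}}\,, \qquad \mu = \frac{\varepsilon}{2h}\,,
\]
and consider the two products
\[
Y_{1,t} = \varepsilon \prod_{t' \leq t} \Bigl(1 + \frac{r_{1,t'}}{2}\Bigr)
\qquad \text{and} \qquad
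Y_{2,t} = \e^{-\varepsilon/2} \prod_{t' \leq t} \bigl(1 + \mu\, r_{2,t'}\bigr).
\]
The adversary picks $d_t \in \{-1,1\}$ so that $Y_{1,t} + Y_{2,t}$ does not
decrease. This sum is then always at least $1 + \varepsilon/2$.

We use $\ln(1+z) \leq z - z^2/3$ for $|z| \leq 1/2$. Together with
$R_{1,t}/2 \leq \frac{a}{2}\sqrt{1+V_{1,t}} \leq 2a^2 + V_{1,t}/24$, it gives
\begin{equation}
\label{eq:Y}
Y_{1,t} \leq \e^{-V_{1,t}/24} \ \text{ always,}
\qquad \text{and} \qquad
Y_{2,t} \leq \e^{-\mu^2 V_{2,t}/3} \ \text{ if } R_{2,t} \leq h.
\end{equation}
We show by induction that $V_{1,t} \leq 72\,a^2$ and $V_{2,t} \leq 9a^2/\mu^2$ for
all $t \leq T$. If this holds at time $t-1$, then $V_{1,t} \leq 73\,a^2$. By the
Cauchy--Schwarz inequality, $S_t \leq \sqrt{V_{1,t}\,T} \leq 9a\sqrt{T}$, and so
$R_{2,t} \leq a\sqrt{1+S_t} \leq h$. By~\eqref{eq:Y}, both products are at most
$1$. Each of them is therefore at least $\varepsilon/2 \geq \e^{-3a^2}$, and
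\eqref{eq:Y} yields the two bounds at time $t$.

Finally, $r_{1,t}^2 + r_{2,t}^2 \geq 1/2$ in every round, so
\[
\frac{T}{2} \leq V_{1,T} + V_{2,T} \leq 72\,a^2 + 360\,a^5\,\e^{4a^2}\sqrt{T}\,.
\]
Hence $\sqrt{T} \leq 864\,a^5\e^{4a^2} \leq \e^{12a^2}$, that is,
$a \geq \sqrt{(\ln T)/24}$. \qed

\end{document}
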